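# On run order and minimax rates in nonparametric regression when the range of dependence grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Hall, Lahiri and Polzehl, $n$ regression errors are read from a stationary process over a time interval of length $\lambda\to\infty$. When $\lambda\le n$, the best bandwidth estimates a twice differentiable mean with squared error of order $\lambda^{-4/5}$. We ask how far this rate can be improved by visiting the same design points in another order. For Gaussian errors with a spectrum of Matérn type, we find the minimax rate, over estimators and orders jointly, for every fixed number of sweeps and every fixed noninteger bound $V>1$ on the distance travelled. The exponent is a step function of $V$. Under sufficiently strong dependence, an arbitrarily small excess of $V$ over 1 gains a power of $n$. For a range of $\lambda$, randomizing the order gains a further power. Choosing the order sequentially does not improve the rate again. For the exponential autocovariance we also find how much extra travel is needed for any improvement in rate.

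*AMS subject classifications.* Primary 62G08, 62K05; secondary 62C20, 62M10.

*Key words and phrases.* Bandwidth, correlated errors, long-range dependence, minimax lower bound, randomization, run order, sequential design.

## 1. Introduction.

Hall, Lahiri and Polzehl (1995) modelled long-range dependence in nonparametric regression by taking the $i$th of $n$ errors to be $Z(\lambda i/n)$, where $Z$ is a stationary process in continuous time and $\lambda\to\infty$. For $\lambda\le n$ they showed that the optimal bandwidth is of size $\lambda^{-1/5}$, that it gives mean squared error of size $\lambda^{-4/5}$, and that the block bootstrap and leave-out cross-validation can both estimate it. In their model the design points are observed from left to right. If the errors belong to the time of measurement, as they do for a drifting instrument, then the experimenter may choose the order. However, moving between design points has a cost. The natural order travels a distance of about 1, and a completely random order travels about $n/3$.

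In this paper we keep the design points and the errors, and determine what a bounded amount of travel can achieve. We assume that $Z$ is Gaussian, with a spectral density of Matérn type. Consider for example the Ornstein–Uhlenbeck errors of their simulation study, with $n^{4/9}\le\lambda\le n^{5/9}$. In the natural order the rate $\lambda^{-4/5}$ is minimax. If the travel is allowed to be $V$, for any fixed $V\in(1,2)$, then the minimax rate is $(n\lambda)^{-2/7}$ for fixed orders and $(n^3\lambda)^{-1/8}$ for randomized or sequential ones. With two sweeps it is $n^{-4/9}$. The pattern repeats with each further unit of travel. Bandwidth choice alone cannot produce these gains: with bounded travel, a kernel estimator with nonnegative weights does no better than $\lambda^{-4/5}$ for any fixed order and nonrandom bandwidth. The gains are also absent from the classical case $\lambda=n$, so the two-parameter model is needed to see them. Section 2 states the general results, Section 3 treats the exponential autocovariance, and Section 4 gives the proofs.

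Rates for ordered designs with long-memory errors were obtained by Hall and Hart (1990). Csörgő and Mielniczuk (1999), Efromovich (1999) and Yang (2001) showed that a random design can remove much of the effect of long memory, and Bryk and Mielniczuk (2008) studied random permutation of a fixed design. These are the closest results to ours. They concern the two extremes of travel, and we know of no minimax results between them. Recent work on choosing smoothing parameters under strong dependence, such as Liu and Kong (2025) and Caron Parte, Dedecker and Michel (2026), takes the design as given. Run orders that resist drift are a classical topic for factorial experiments [Draper and Stoneman (1968), Cheng and Steinberg (1991)], and removing drift by revisiting locations is familiar from sky surveys [Tegmark (1997)]. Our lower bounds use a posterior form of the van Trees inequality [see Gill and Levit (1995)]. The gain from randomization has the same source as in stratified Monte Carlo quadrature [Haber (1966), Novak (1988)].

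## 2. Main results.

**2.1. *Model and run orders.*** A *run order* is a permutation $u=(u_1,\dots,u_n)$ of the design points $1/n,2/n,\dots,1$. We observe

$$Y_i=m(u_i)+\varepsilon_i,\qquad \varepsilon_i=Z(\lambda i/n),\qquad 1\le i\le n, \tag{2.1}$$

where $\lambda=\lambda_n\to\infty$ and $\lambda\le n$. The mean $m$ belongs to the class $\mathcal M$ of twice continuously differentiable functions on $[0,1]$ with $|m|,|m'|,|m''|\le1$. The process $Z$ is stationary and Gaussian, with zero mean and autocovariance $\gamma(t)=\int\cos(\omega t)f(\omega)\,d\omega$. We assume that, for some $\nu>0$,

$$f(\omega)\asymp(1+|\omega|)^{-1-\nu},\qquad -\infty<\omega<\infty, \tag{2.2}$$

where $\asymp$ means that the ratio is bounded away from zero and infinity. This includes every Matérn autocovariance, and $\nu=1$ for the exponential one. It excludes an additional white noise component. Put

$$\sigma^2=(\lambda/n)^\nu,\qquad a=\max(1,1/\nu).$$

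A *step* is the interval between $u_i$ and $u_{i+1}$. The *travel* of $u$ is the sum of the lengths of its steps, and a *sweep* is a maximal run of steps in one direction. An order is *fixed* if it is nonrandom, and *randomized* if it is independent of $Z$. It is *sequential* if each $u_i$ is a function of $Y_1,\dots,Y_{i-1}$ and of an auxiliary variable independent of $Z$. Thus sequential orders include the other two kinds.

We consider three classes, in which the constraints must hold for every realization:

- $\mathcal S_p$, the sequential orders with at most $p$ sweeps;
- $\mathcal F_V$, the fixed orders with travel at most $V$;
- $\mathcal A_V$, the sequential orders with travel at most $V$.

The minimax risk of a class $\mathcal D$ is

$$\mathcal R(\mathcal D)=\inf_{u\in\mathcal D}\ \inf_{\hat m}\ \sup_{m\in\mathcal M}\ E\int_0^1(\hat m-m)^2,$$

where $\hat m$ ranges over all estimators.

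**2.2. *Minimax rates.*** For $q\ge0$ define

$$R_q=(\sigma^{2q}/\lambda)^{4/(4q+5)},\qquad \rho(q)=\max\{\lambda^{-1},\ \min(\lambda^{-4/5},R_q)\}.$$

**THEOREM 2.1.** *Assume (2.1) and (2.2). Fix an integer $p\ge1$ and a number $V\in(p,p+1)$. Then, as $n\to\infty$,*

$$\begin{aligned}
\mathcal R(\mathcal S_p)&\asymp\rho\{a(p-1)\},\\
\mathcal R(\mathcal F_V)&\asymp\rho\{a(p-1)+\tfrac12\},\\
\mathcal R(\mathcal A_V)&\asymp\rho\{a(p-1)+\tfrac34\}.
\end{aligned}$$

*The first rate is attained by a fixed order, and the third by a randomized order.*

The quantity $R_q$ is a geometric mean of $\lambda^{-4/5}$ and $\sigma^2$, with weight $4q/(4q+5)$ on the latter. Hence bounded travel can improve on $\lambda^{-4/5}$ if and only if $\lambda=o(n^{5\nu/(5\nu+4)})$. Any two values of $q$ give rates that differ by a power of $n$ when $\lambda=n^\beta$ and $\beta$ is slightly less than $5\nu/(5\nu+4)$. If $q>0$ and $\sigma^2\le\lambda^{-1-1/(4q)}$, then the rate is $\lambda^{-1}$, the same as for estimating a constant mean.

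The theorem does not cover a travel bound exactly equal to an integer $p\ge2$. The risk there lies between the rate for $V\in(p,p+1)$ and the rate for $p$ sweeps, and we have not determined it.

The exponents have an informal explanation. Suppose that the target risk is $R$. Averaging determines $m$ at scales above $b=(\lambda R)^{-1}$, and smoothness determines it at scales below $h=R^{1/4}$. The scales between must be bridged by differences of successive observations, whose errors have variance of order $\sigma^2$. Put $B=R/\sigma^2$. Each extra sweep bridges a ratio $B^a$ of scales. A fraction of a sweep bridges $B^{1/2}$, or $B^{3/4}$ if it is placed at random. The equation $b/h=B^q$ has solution $R=R_q$.

**2.3. *Orders and estimators that attain the rates.*** The orders consist of $p-1$ quick sweeps followed by a slow sweep, which may be interrupted by short excursions called *probes*. The quick sweeps have meshes $d_1\ge\dots\ge d_{p-1}$. The probes, if used, have spacing $d=d_p$, no larger than these meshes, and length $\ell\le\frac12$. Each $d_j$ is a nonnegative integer power of $\frac12$. We require $n\ell_*\to\infty$, where $\ell_*$ is the smallest of all these lengths.

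Each stratum $[kd,(k+1)d]\subseteq[0,1]$ has one probe, from $y_k$ to $z_k$. For *fixed probes*, take $y_k=kd$ and $z_k=y_k+\ell$, or $z_k=y_k-\ell$ if $y_k+\ell>1$. For *random probes*, $d/\ell$ is an integer, and $[y_k,z_k]$ is one of the $d/\ell$ equal parts of the stratum, chosen uniformly and independently for each $k$.

Let $r=\lceil(1+\nu)/2\rceil$. For each $j\le p-1$, reserve $r$ design points near each multiple of $d_j$ in $[0,1]$. Reserve also one design point near each $z_k$. These targets form at most $p+1$ families, each $\ell_*$-separated. So the reserved points can be chosen to be distinct and within $O(n^{-1})$ of their targets.

The $j$th quick sweep visits its reserved points monotonically, and the slow sweep visits all unreserved points. Directions alternate, ending with an increasing sweep. As soon as the slow sweep has visited $r$ points in $[y_k,1]$, it visits the point reserved for $z_k$ and then resumes. Without probes this order has at most $p$ sweeps. With probes its travel is at most $p+3\ell/d$ for large $n$.

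Write $\nabla$ for the backward difference in $i$. If $u_{i-r},\dots,u_{i-1}$ are within $O(n^{-1})$ of $y$, and $u_i$ is within $O(n^{-1})$ of $z$, then

$$\nabla^rY_i=m(z)-m(y)+O(n^{-1})+\nabla^r\varepsilon_i. \tag{2.3}$$

Thus the $j$th quick sweep measures each increment of $m$ between adjacent multiples of $d_j$. Let $S_j$ be the piecewise linear function with $S_j(0)=0$ and these measured increments. If there are probes, define $S_p$ in the same way, taking its increment over the $k$th stratum to be $d\,\nabla^rY_i/(z_k-y_k)$, where $i$ is the time of the $k$th probe.

Let $P=p$ if there are probes, and $P=p-1$ otherwise. Suppose that $P\ge1$. Put $x_{(0)}=0$ and $x_{(P)}=x$, and for $0<j<P$ let $x_{(j)}$ be the largest multiple of $d_j$ not exceeding $x$. Define

$$\tilde m(x)=\sum_{j=1}^P\{S_j(x_{(j)})-S_j(x_{(j-1)})\},\qquad
\hat m(x)=\tilde m(x)+\sum_{i=1}^nw_i(x)\{Y_i-\tilde m(u_i)\}. \tag{2.4}$$

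Here the $w_i(x)$ are Nadaraya–Watson weights, with the triweight kernel and a bandwidth $b\in[2/n,1]$. They satisfy

$$\sum_iw_i(x)=1,\qquad 0\le w_i(x)\le C_0(nb)^{-1}\,1(|u_i-x|\le b) \tag{2.5}$$

for a constant $C_0$. The choices of $d_j$, $\ell$ and $b$ that attain the rates in Theorem 2.1 depend on $\lambda$ and $\nu$, and are given in Section 4.

**2.4. *Bandwidth choice alone.*** Without the pilot estimator $\tilde m$, an improvement in rate requires travel of larger order than $\lambda^{4/5}$.

**THEOREM 2.2.** *Assume (2.1) and (2.2). Let $u$ be a fixed order with travel at most $V=V_n$. Let $\hat m(x)=\sum_iw_i(x)Y_i$, where the weights are nonrandom and satisfy (2.5) on $[\frac14,\frac34]$ for some $b=b_n>0$. Then, for large $n$,*

$$\sup_{m\in\mathcal M}E\int_{1/4}^{3/4}(\hat m-m)^2\ge c\min(\lambda^{-4/5},V^{-1}),$$

*where $c>0$ depends only on $f$ and $C_0$.*

## 3. The exponential autocovariance.

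In this section we take $\nu=1$, which includes $\gamma(t)=c_1e^{-c_2|t|}$. Every rate in Theorem 2.1 is then $\lambda^{-4/5}$ for $\lambda\ge n^{5/9}$. For smaller $\lambda$ the first few rates are as follows. Each applies down to the value of $\lambda$ in the last column, below which the rate is $\lambda^{-1}$.

| Orders | $q$ | Rate | Down to |
|---|---|---|---|
| one sweep | $0$ | $\lambda^{-4/5}$ | all $\lambda$ |
| fixed, $1<V<2$ | $1/2$ | $(n\lambda)^{-2/7}$ | $n^{2/5}$ |
| randomized, $1<V<2$ | $3/4$ | $(n^3\lambda)^{-1/8}$ | $n^{3/7}$ |
| two sweeps | $1$ | $n^{-4/9}$ | $n^{4/9}$ |
| fixed, $2<V<3$ | $3/2$ | $(\lambda/n^3)^{2/11}$ | $n^{6/13}$ |
| randomized, $2<V<3$ | $7/4$ | $(\lambda^3/n^7)^{1/12}$ | $n^{7/15}$ |
| three sweeps | $2$ | $(\lambda/n^2)^{4/13}$ | $n^{8/17}$ |

In the last three rows the rate is an increasing function of $\lambda$. In those ranges, stronger dependence makes estimation easier.

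Our next result lets the travel vary with $n$, and gives the threshold for improving on $\lambda^{-4/5}$ throughout the long-range case $\lambda/n\to0$.

**THEOREM 3.1.** *Assume (2.1) and (2.2) with $\nu=1$ and $\lambda/n\to0$. Let $V=1+\eta$, where $\eta=\eta_n\ge0$. Then $\mathcal R(\mathcal A_V)=o(\lambda^{-4/5})$ if and only if*

$$n\lambda^{-9/5}\min(\eta,\eta^2)\to\infty. \tag{3.1}$$

*The same is true of $\mathcal R(\mathcal F_V)$.*

For two sweeps it is not necessary to know the range of dependence. A preliminary pass over about $n^{1/9}$ points serves for every $\lambda$.

**THEOREM 3.2.** *Assume (2.1) and (2.2) with $\nu=1$. Use the order of Section 2.3 with $p=2$, no probes and $\frac12n^{-1/9}<d_1\le n^{-1/9}$. There is an estimator, depending on neither $\lambda$ nor $f$, whose maximum risk over $\mathcal M$ is $O\{\mathcal R(\mathcal S_2)\}$.*

## 4. Proofs.

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that do not depend on $n$, $m$ or the order. We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $|\cdot|$ for the Lebesgue measure of a set. Fix three infinitely differentiable functions on the line:

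- $\chi\ge0$, compactly supported and equal to 1 on $[-1,1]$;
- $\psi$, not identically zero, with $0\le\psi\le1_{[0,1]}$;
- $\Psi$, nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$.

For an interval $J=[y,z]$ put $\psi_J(x)=\psi\{(x-y)/(z-y)\}$, and define $\Psi_J$ likewise.

Let $\Delta=\lambda/n\le1$. By (2.2), the sequence $\varepsilon_i$ has spectral density

$$f_n(\omega)=\Delta^{-1}\sum_kf\{(\omega+2\pi k)/\Delta\}\asymp\sigma^2(\Delta+|\omega|)^{-1-\nu},\qquad|\omega|\le\pi .$$

Since $2r\ge1+\nu$, we have $f_n\le C\Delta^{-1}$ and $\omega^{2r}f_n\le C\sigma^2$. Therefore

$$\operatorname{var}\Big(\sum t_i\varepsilon_i\Big)\le C\Delta^{-1}\sum t_i^2,\qquad
\operatorname{var}\Big(\sum t_i\nabla^r\varepsilon_i\Big)\le C\sigma^2\sum t_i^2. \tag{4.1}$$

If $\nu<1$, integrating $\min(1,k^2\omega^2)f_n$ gives also $\operatorname{var}(\varepsilon_{i+k}-\varepsilon_i)\le C\sigma^2k^\nu$.

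Let $\Sigma$ be the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$. Given a function $g$ and a permutation $u$, put $g_i=g(u_i)$ and $I(g)=\sum_{i,j}g_i(\Sigma^{-1})_{ij}g_j$. Extend $g_1,\dots,g_n$ in any way to a finitely supported sequence on the integers, with Fourier series $\hat g$. By the Cauchy–Schwarz inequality,

$$I(g)=\sup_{t_1,\dots,t_n}\frac{(\sum t_ig_i)^2}{\operatorname{var}(\sum t_i\varepsilon_i)}\le C\int_{-\pi}^{\pi}\frac{|\hat g|^2}{f_n}.$$

Now $1/f_n\asymp\Delta+\sigma^{-2}|\omega|^{1+\nu}\le C(\Delta+\Delta^{1-2r}\omega^{2r})$. If $\nu\ge1$, then $|\omega|^{1+\nu}\le C(1-\cos\omega)$. If $\nu<1$, then $|\omega|^{1+\nu}\le C\sum_{t\ge1}t^{-2-\nu}(1-\cos t\omega)$, as is seen from the terms with $t\le\pi/|\omega|$. Parseval's identity now yields

$$I(g)\le C\Delta\sum g_i^2+C\Delta^{1-2r}\sum(\nabla^rg_i)^2, \tag{4.2}$$

$$I(g)\le C\Delta\sum g_i^2+C\sigma^{-2}Q. \tag{4.3}$$

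Here $Q_t=\sum_i(g_{i+t}-g_i)^2$, and $Q=Q_1$ if $\nu\ge1$, while $Q=\sum_{t\ge1}t^{-2-\nu}Q_t$ if $\nu<1$.

The lower bounds rest on two lemmas. In the first, the prior is chosen in advance, but the directions of perturbation may depend on the realized order.

**LEMMA 4.1.** *Consider a sequential order and a number $R>0$. Let $\varphi_\mu$ be finitely many nonrandom functions such that $m_\theta=\sum\theta_\mu\varphi_\mu\in\mathcal M$ whenever all $|\theta_\mu|\le1$. Let $\alpha_\mu\ge0$ be nonrandom numbers with $\sum\alpha_\mu\le C/R$. Suppose that, for each possible realization of the order, there are orthogonal functions $g_s=\sum_\mu v_{s\mu}\varphi_\mu\ne0$ such that*

$$c\le\sum_s\|g_s\|^2\le1,\qquad I(g_s)\le C/R,\qquad\sum_s\|g_s\|^2v_{s\mu}^2\le\alpha_\mu .$$

*Then every estimator has maximum risk at least $c'R$, where $c'>0$ depends only on $c$ and $C$.*

**PROOF.** Let the $\theta_\mu$ be independent, with density proportional to $(1-t^2)^3$ on $[-1,1]$. The negative second derivative of the log density is $\xi(t)=6(1+t^2)/(1-t^2)^2$. It is positive and has finite mean.

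Condition on the auxiliary variable. Given $\theta$ and the past, $Y_i$ has the conditional law of $\varepsilon_i$ given the earlier errors, shifted by $m_\theta(u_i)$. So the likelihood is the $N(0,\Sigma)$ density evaluated at $\{Y_i-m_\theta(u_i)\}$, as it would be for a fixed order. The posterior density is compactly supported and twice continuously differentiable.

Let $U_s$ be the derivative of the log posterior density in the direction $(v_{s\mu})_\mu$. This direction is a function of the data. Integration by parts gives

$$E(\langle\hat m-m_\theta,g_s\rangle U_s\mid\text{data})=\|g_s\|^2,$$

$$E(U_s^2\mid\text{data})=I(g_s)+\sum_\mu v_{s\mu}^2E\{\xi(\theta_\mu)\mid\text{data}\}.$$

Sum the first identity over $s$, take expectations, and apply the inequalities of Cauchy–Schwarz and Bessel. We obtain

$$c^2\le E\|\hat m-m_\theta\|^2\ E\sum_s\|g_s\|^2U_s^2\le E\|\hat m-m_\theta\|^2\Big\{C/R+\sum_\mu\alpha_\mu E\xi(\theta_\mu)\Big\}.$$

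The maximum risk is at least the Bayes risk, and the lemma follows. □

The second lemma constructs perturbations that carry little information, whenever the steps in one band of lengths fail to cover the interval. Fix $V\ge1$ and $\delta\in(0,1)$, and put $A=20V/\delta$. Given $B\ge1$ and $L\in[n^{-1},1]$, divide $[0,1]$ into $\lceil A/L\rceil$ equal *cells* $J$. Divide each cell into $M=\lceil AB\rceil$ equal *subcells* $H$, and put $k=\lfloor\delta M/12\rfloor$. Then $|J|\asymp L$, $|H|\asymp L/B$ and $k\asymp M\asymp B$. These partitions do not depend on the order.

**LEMMA 4.2.** *Suppose that $u$ has travel at most $V$, and that its steps with lengths in $(LB^{-a},L]$ leave uncovered a set $G\subseteq[0,1]$ with $|G|\ge\delta$. Then, for some collection of cells $J$, there are functions $g_J=k^{-1}\sum\pm\Psi_H$, each sum being over $2k$ subcells of $J$, such that*

$$0\le g_J\le1_J,\qquad\sum_J\|g_J\|^2\ge c,\qquad I(g_J)\le C\{\lambda L+(\sigma^2B)^{-1}\}.$$

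*The constants depend only on $f$, $V$ and $\delta$.*

**PROOF.** Discard each cell whose interior contains $u_1$, $u_n$ or an endpoint of a step longer than $L$. There are at most $2+2V/L$ such cells, of total length at most $4V/A$. Discard also each cell $J$ within which the distance travelled exceeds $A|J|$. These have total length at most $V/A$. In all we have discarded length at most $\delta/4$.

Call a subcell *good* if $|G\cap H|\ge\delta|H|/4$. The other subcells contain a part of $G$ of measure at most $\delta/4$. So the good subcells of retained cells have total length at least $\delta/2$. It follows that the retained cells with at least $\delta M/4\ge3k$ good subcells have total length at least $\delta/4$. These cells form our collection.

In such a cell, give the sign $+$ to the first $k$ good subcells and the sign $-$ to the last $k$. Then $0\le g_J\le1_J$, and $g_J=1$ on at least $k$ subcells. Hence $\sum\|g_J\|^2\ge c$.

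Write $g=g_J$, and extend the sequence $g_i$ by zero. The function $g$ vanishes at $u_1$, at $u_n$ and at both ends of every step longer than $L$. Since $|g'|\le C/|J|$ and the travel within $J$ is at most $A|J|$,

$$\sum_i|g_{i+1}-g_i|\le C.$$

Next consider at most $t$ consecutive steps, none longer than $L$, that lead from $y$ to $z$. They cover the interval between $y$ and $z$. The part of $G$ in that interval can be covered only by steps of length at most $LB^{-a}$, so its measure is at most $tLB^{-a}$. The interval therefore contains at most $CtB^{1-a}$ good subcells, and overlaps at most two more. Each of them changes $g$ by at most $1/k$. Hence $|g(z)-g(y)|\le C(B^{-1}+tB^{-a})$.

If a stretch of $t$ steps includes steps longer than $L$, apply this bound before the first of them and after the last. Stretches extending outside $1,\dots,n$ are treated in the same way. Thus $|g_{i+t}-g_i|\le C\min(1,B^{-1}+tB^{-a})$ for all $i$. Since $\sum_i|g_{i+t}-g_i|\le Ct$, we obtain

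$$Q_t\le Ct\{B^{-1}+\min(1,tB^{-a})\}.$$

If $\nu\ge1$, this gives $Q\le C/B$. If $\nu<1$, it gives $Q\le C(B^{-1}+B^{-a\nu})=2C/B$. Finally $\sum g_i^2\le2nL$, and the result follows from (4.3). □

**PROOF OF THEOREM 2.1.** Let $\kappa=0$, $\frac12$ or $\frac34$ for the classes $\mathcal S_p$, $\mathcal F_V$ and $\mathcal A_V$, respectively. Put

$$q=a(p-1)+\kappa,\quad R=\rho(q),\quad h=R^{1/4},\quad b=(\lambda R)^{-1},\quad B=(b/h)^{1/q},\quad L_j=bB^{-aj}.$$

When $q=0$ we have $b=h$, and we take $B=1$. Since $\lambda^{-1}\le R\le\lambda^{-4/5}$,

$$\lambda^{-1/4}\le h\le b\le1,\quad 1\le B^q\le\lambda^{1/4},\quad L_{p-1}=hB^\kappa,\quad(\sigma^2B/R)^q=(R_q/R)^{q+5/4}. \tag{4.4}$$

*Step 1: Errors of the construction.* Consider the construction of Section 2.3 with general parameters, and put $e_j=S_j-m$. Let $x$ and $y$ be multiples of $d_j$ with $|x-y|\le kd_j$, where $k\ge1$. For a quick sweep,

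$$E\{e_j(x)-e_j(y)\}^2\le C(\sigma^2k^{1/a}+k^2n^{-2}). \tag{4.5}$$

For $\nu\ge1$ this follows from (2.3) and (4.1). For $\nu<1$ we have $r=1$, and the noise terms telescope to a difference of two errors at lag at most $k$.

For the probes,

$$E\{e_p(x)-e_p(y)\}^2\le C\{(d/\ell)^2(\sigma^2k+k^2n^{-2})+\beta_k\}, \tag{4.6}$$

where $\beta_k=k^2d^2(d+\ell)^2$ for fixed probes and $\beta_k=kd^4$ for random ones. The first term comes from (2.3) and (4.1), applied conditionally on the order. To obtain the second, note that $d$ times the slope of $m$ across a probe differs from the increment of $m$ over the stratum by at most $Cd(d+\ell)$. For random probes these differences are independent and have zero mean.

For general $x$ and $y$ with $|x-y|\le kd_j$, linear interpolation adds $Cd_j^4$ to the right-hand sides. In (4.6) this is absorbed by $\beta_k$.

The error $e=\tilde m-m$ of the pilot estimator is

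$$e(x)=e_1(x_{(1)})+\sum_{j=2}^P\{e_j(x_{(j)})-e_j(x_{(j-1)})\}. \tag{4.7}$$

Also $\hat m(x)-m(x)=\sum w_i(x)\varepsilon_i+\sum w_i(x)\{e(x)-e(u_i)\}$. The weight attached to each design point is nonrandom, and the order is independent of $Z$. By (2.5), (4.1) and Jensen's inequality,

$$E\{\hat m(x)-m(x)\}^2\le C(\lambda b)^{-1}+2\sup_{|y-x|\le b}E\{e(x)-e(y)\}^2. \tag{4.8}$$

*Step 2: Upper bounds.* In any fixed order, the local linear estimator [Fan (1993)] with bandwidth $\lambda^{-1/5}$ has bias $O(\lambda^{-2/5})$, and the sum of its squared weights is $O(\lambda^{1/5}/n)$. By (4.1) its risk is $O(\lambda^{-4/5})$. So we may suppose that $R<\lambda^{-4/5}$. Then $q>0$ and $R\ge R_q$, and (4.4) gives $\sigma^2B\le R$.

Take $d_j\in(L_j/2,L_j]$ for $1\le j\le p-1$, and use the bandwidth $b$. If $\kappa=0$, use no probes. Otherwise take

$$\tfrac12hB^{\kappa-1}<d\le hB^{\kappa-1},\qquad\ell=d/\lceil3/(V-p)\rceil,$$

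with fixed probes if $\kappa=\frac12$ and random probes if $\kappa=\frac34$. When there are probes, $q\ge\frac12$, and so $B\le\lambda^{1/2}$. Thus $\ell_*\ge c\lambda^{-1/2}$ in every case, and $n\ell_*\to\infty$. The order belongs to the required class.

Let $|x-y|\le b=L_0$. By (4.7), $e(x)-e(y)$ is a sum of at most $2P$ terms. Each is an increment of some $e_j$ over a distance at most $2L_{j-1}$, and for $j<P$ its endpoints are multiples of $d_j$.

For a quick sweep, apply (4.5) with $k\le CB^a\le C\lambda^{1/4}$. The resulting bound is $C(\sigma^2B+\lambda^{-1})\le CR$. If $\kappa=0$, interpolation at the last level adds $Cd_{p-1}^4\le Ch^4=CR$.

For the probes, apply (4.6) with $k\le CB\le C\lambda^{1/2}$. The first term is again at most $CR$. For fixed probes $\beta_k\le CB^2(hB^{-1/2})^4=CR$, and for random probes $\beta_k\le CB(hB^{-1/4})^4=CR$. Since $(\lambda b)^{-1}=R$, the three upper bounds follow from (4.8).

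*Step 3: Reduction of the lower bounds.* Suppose first that $R=\lambda^{-1}$. Take the single function $g=\varphi=1$, and extend its sequence by $g_i=\chi(i/n)$. Then $I(g)\le C\lambda$ by (4.2), and Lemma 4.1 gives the lower bound.

From now on $R=\min(\lambda^{-4/5},R_q)$. If $q>0$, then (4.4) shows that $\sigma^2B\ge R$, and that either equality holds or $B=1$. Hence, whenever $q>0$ and Lemma 4.2 applies with $L=L_j\le b$, it gives

$$I(g_J)\le C/R. \tag{4.9}$$

All the functions $m_\theta$ below satisfy $m_\theta(0)=m_\theta'(0)=0$. To check that $m_\theta\in\mathcal M$, it therefore suffices to check that $|m_\theta''|\le1$. We write $c_0$ for a sufficiently small positive constant.

*Step 4: Every order with travel at most $V$ leaves a band partly uncovered.* Let $\kappa\ge\frac12$. We first show that $nL_p\ge\lambda^{1/2}$. If $\nu\ge1$ or $B=1$, then $L_p\ge hB^{-1/2}\ge\lambda^{-1/2}$. Otherwise $B^a=(R/\sigma^2)^{1/\nu}\le n/\lambda$, and so $nL_p\ge\lambda h\ge\lambda^{3/4}$.

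It follows that at most $V/L_p=o(n)$ steps are longer than $L_p$. Every step has length at least $1/n$, so the remaining steps have total length at least $1-o(1)$. The steps with lengths in the $p$ bands

$$(L_{j+1},L_j],\qquad0\le j\le p-1,$$

therefore have total length at most $V-1+o(1)$, uniformly in the order. Put $\delta=(p+1-V)/(2p)$. The steps in one of the bands have total length at most $1-\delta$. Lemma 4.2 applies to this band, with $L=L_j\ge hB^\kappa$.

*Step 5: Fixed orders.* Here the prior may depend on the order. Take the functions $g_J$ from Step 4, and let $\varphi_J=c_0R^{1/2}g_J$. Since $L_j\ge hB^{1/2}$,

$$|g_J''|\le Ck^{-1}|H|^{-2}\le CB/L_j^2\le CR^{-1/2}.$$

The supports have disjoint interiors, so $m_\theta\in\mathcal M$. By (4.9), Lemma 4.1 applies with $\alpha_J=|J|/(c_0^2R)$. This proves the lower bound for $\mathcal F_V$.

*Step 6: Sequential orders.* Now the prior must not depend on the order. For each $j=0,\dots,p-1$, and each subcell $H$ of the partition with $L=L_j$, include the function

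$$\varphi_{j,H}=c_0(R/B)^{1/2}\Psi_H. \tag{4.10}$$

Its second derivative is supported on $H$. Since $L_j\ge hB^{3/4}$, that derivative is bounded by $Cc_0h^2B^{3/2}/L_j^2\le Cc_0$. There are only $p$ partitions, so $m_\theta\in\mathcal M$.

Whatever the realized order, the functions $g_J$ from Step 4 are linear combinations of the functions (4.10). Each $\varphi_{j,H}$ occurs in at most one $g_J$, with squared coefficient $B/(k^2c_0^2R)\le C/(BR)$. Since $\|g_J\|^2\le|J|\le CB|H|$, we may take $\alpha_{j,H}=C|H|/R$. These numbers sum to $Cp/R$. Lemma 4.1 and (4.9) give the lower bound for $\mathcal A_V$.

*Step 7: Sweeps.* Here $\kappa=0$, $L_{p-1}=h$ and the travel is at most $p$. Use the partitions of Lemma 4.2 with $V=p$ and $\delta=1/(4p)$. Include in the prior the functions (4.10) for $0\le j\le p-2$. The bounds in Step 6 remain valid, because $L_j\ge hB^a\ge hB^{3/4}$. In addition, divide $[0,1]$ into $\lceil16p/h\rceil$ equal closed intervals $D$, and include $\varphi_D=c_0R^{1/2}\psi_D$, with $\alpha_D=|D|/(c_0^2R)$. Again $m_\theta\in\mathcal M$.

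Consider a realized order. If one of the $p-1$ bands $(L_{j+1},L_j]$ leaves measure at least $\delta$ uncovered, use the functions $g_J$ as in Step 6.

Otherwise, a set of measure at least $\frac34$ is covered by a step from each band. These steps are all longer than $h$. The intervals $D$ that contain an endpoint of a step longer than $h$ have total length at most $\frac14$. Hence there are intervals $D$, of total length at least $\frac12$, each of which lies in the interiors of $p-1$ distinct steps. When $p=1$ this holds trivially.

These $p-1$ steps belong to different sweeps, and none of those sweeps makes an observation in $D$. The remaining sweep must therefore visit all the design points of $D$, consecutively and monotonically. So for $g=\psi_D$ the sequence $g_i$, extended by zero, is a shift or reflection of $\{\psi_D(i/n)\}$. Since $\lambda^{-1}\le h\le b$, (4.2) gives

$$I(\psi_D)\le C\{\lambda h+(\lambda h)^{1-2r}\}\le C\lambda b=C/R.$$

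For this realization we use these functions $\psi_D$. Lemma 4.1 now gives the lower bound for $\mathcal S_p$. □

**PROOF OF THEOREM 2.2.** Group the times $i$ into $\lceil\lambda\rceil$ blocks, according to the value of $\lceil\lambda i/n\rceil$. Let $N(x)$ be the number of blocks that make an observation within distance $b$ of $x$. By (2.2), $f$ is at least a constant multiple of the squared modulus of the Fourier transform of $\chi$. As the weights are nonnegative and sum to 1,

$$\operatorname{var}\hat m(x)\ge c\int\Big\{\sum_iw_i(x)\chi(t-\lambda i/n)\Big\}^2dt\ge c\sum_{\text{blocks}}\Big\{\sum_{i\in\text{block}}w_i(x)\Big\}^2\ge\frac c{N(x)}.$$

Each block contributes to $\int N$ at most $2b$ plus its own travel. So $\int N\le2b\lceil\lambda\rceil+V$. By the Cauchy–Schwarz inequality, the integrated variance is at least $c/(\lambda b+V)$. This proves the theorem if $b\le\lambda^{-1/5}$.

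If $b>\lambda^{-1/5}$, then $nb\ge n^{4/5}$, and (2.5) shows that at least half the weight lies at distance $cb$ or more from $x$. Let $\mu_1(x)$ and $\mu_2(x)$ be the biases when $m(x)=x$ and $m(x)=x^2/2$, respectively. Then

$$\mu_2(x)-x\mu_1(x)=\tfrac12\sum_iw_i(x)(u_i-x)^2\ge cb^2.$$

One of the two integrated squared biases is therefore at least $cb^4\ge c\lambda^{-4/5}$. □

**PROOF OF THEOREM 3.1.** Put $R=\lambda^{-4/5}$, $h=\lambda^{-1/5}$ and $\tau=\sigma^2/R=\lambda^{9/5}/n$. Since $\mathcal F_V\subseteq\mathcal A_V$, it suffices to prove necessity for $\mathcal A_V$ and sufficiency for $\mathcal F_V$.

Suppose that (3.1) fails, and put $\bar\eta=\eta+n^{-1}$. Since $\tau\ge n^{-1}$, we have $\min(\bar\eta,\bar\eta^2)\le C\tau$ along a subsequence. In any order with travel at most $1+\eta$, the excesses of the step lengths over $1/n$ sum to at most $\bar\eta$. Step lengths are multiples of $1/n$, so the steps longer than $1/n$ have total length at most $2\bar\eta$.

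Divide $[0,1]$ into $N=\lceil1/h\rceil$ equal intervals $D$. At most $N/8$ steps are longer than $\max(n^{-1},16\bar\eta h)$. Discard the intervals whose interiors contain an endpoint of such a step, or $u_1$, or $u_n$. There are at most $N/4+2$ of them.

Any other step, of length $l$ say, changes at most two of the functions $\psi_D$, each by at most $C\min(1,l/h)$. Summing over the retained intervals, with the sequences extended by zero, we find that

$$\sum_DQ_1(\psi_D)\le Cn(nh)^{-2}+C\min(1,\bar\eta)\,\bar\eta/h\le CN\tau.$$

So at least $N/2$ retained intervals have $Q_1(\psi_D)\le C\tau$. For these, (4.3) gives $I(\psi_D)\le C(\lambda h+\tau/\sigma^2)\le C/R$. Apply Lemma 4.1 with $\varphi_D=c_0R^{1/2}\psi_D$ and $\alpha_D=|D|/(c_0^2R)$ for all $N$ intervals. It gives $\mathcal R(\mathcal A_V)\ge cR$ along the subsequence.

Conversely, assume (3.1). Fix $T\ge2$, and define $\zeta>0$ by $\min(\zeta,\zeta^2)=T^4\tau$. Then $\eta/\zeta\to\infty$. Use the construction with $p=1$ and fixed probes. Take $b=Th$, let $d$ be the largest power of $\frac12$ not exceeding $hT^{-2}/\max(1,\zeta)$, and put $\ell=\zeta d$. For a constant $c_T>0$,

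$$nd\ge c_T\min\{nh,(n/\lambda)^2\}\to\infty,\qquad n\ell\ge c_Tnh\min(1,\tau^{1/2})\ge c_Tn^{1/2}h\to\infty.$$

So the construction is valid, and its travel is at most $1+3\zeta\le V$. Moreover $d+\ell\le2hT^{-2}$ and $d\zeta^2\ge\frac12hT^2\tau$. By (4.8) and (4.6), with $k=\lceil b/d\rceil$, the risk is at most

$$C\Big\{\frac1{\lambda b}+\frac{\sigma^2b}{d\zeta^2}+\frac{b^2}{(n\ell)^2}+b^2(d+\ell)^2\Big\}\le\frac{CR}T+O(n^{-1}),$$

where $C$ does not depend on $T$. Since $n^{-1}=o(R)$ and $T$ is arbitrary, $\mathcal R(\mathcal F_V)=o(R)$. □

**PROOF OF THEOREM 3.2.** For a trial value $\lambda'\in[1,n]$, define an estimator as follows. If $\lambda'>n^{5/9}$, use the local linear estimator with bandwidth $(\lambda')^{-1/5}$. Otherwise use (2.4) with $b=\min(1,n^{4/9}/\lambda')$, which is at least $d_1$. Truncate the result to $[-1,1]$.

Suppose that $\lambda'$ is nonrandom and $\lambda'\asymp\lambda$. In the first case the risk is $O(\lambda^{-4/5})$. In the second, by (4.5) and (4.8), it is at most

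$$C\{(\lambda b)^{-1}+\lambda bn^{-8/9}+n^{-4/9}\}\le C(\lambda^{-1}+n^{-4/9}).$$

In each case the bound is $O\{\rho(1)\}$.

Now let $\hat\lambda=\sum_{i=2}^n(\nabla Y_i)^2$ and $W=\sum_{i=2}^n(\nabla\varepsilon_i)^2$. The formula for $f_n$ gives $EW\asymp n\sigma^2=\lambda$. By (4.1) and normality, $\operatorname{var}W\le Cn\sigma^4=C\lambda^2/n$. The travel is at most 2 and $|m'|\le1$, so $|\hat\lambda^{1/2}-W^{1/2}|\le2$. Hence $c\lambda\le\hat\lambda\le C\lambda$ except on an event of probability $O(n^{-1})$, uniformly in $m$.

Take as the trial value the power of 2 in $[1,n]$ nearest to $\hat\lambda$. Off the exceptional event it belongs to a nonrandom set of boundedly many values, all of order $\lambda$. The risk is at most the sum of the risks for those values, plus $O(n^{-1})$ from the exceptional event. This is $O\{\rho(1)\}$, and $\rho(1)\asymp\mathcal R(\mathcal S_2)$ by Theorem 2.1. □
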